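# How many referees? Limits of inference in time-varying priority queuing models

Claude

*Autonomous unpublished manuscript*

## Abstract

Queuing models with increasing priorities have been used to estimate the number of referees from the processing times of papers. We determine how far this inference extends when the growth exponent is unknown and the referees' intrinsic priority has an unknown distribution with finite mean. We work with the deterministic model in the limit of long deadlines. For any such distribution, the processing times of $n$ referees are reproduced exactly by $m$ referees whenever $m\le 4n/5$. For uniform priorities, the numbers that reproduce them are precisely $1,\dots,n$. If the smaller panel must have priorities of at most $R$ times their mean, excluding it requires of order $R^{m+2m/n}$ papers as $R\to\infty$, and this order is sharp. The problem reduces to an open question on Bernstein functions: is $\psi(z^r)^{1/r}$ Bernstein for every Bernstein function $\psi$ and every $0<r<1$? We extend the known range from $r\le 1/2$ to $r\le 4/5$, and answer the question negatively with a counterexample for $49/50\le r<1$.

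## I. Introduction

Priority queues explain the broad waiting time distributions of human activity by the order in which tasks are chosen [1], and they have been extended to priorities that change while a task waits [2,3]. Such models also suggest using observed waiting times to measure things that cannot be observed.

Jo, Pan, and Kaski [3] proposed a measurement of this kind for peer review. In their model a paper is ready when the slowest of $n$ referees has finished. The density of the processing time $\tau$ rises as $\tau^{\alpha'}$ and decays as $\tau^{-\alpha}$, and they obtained

$$n=\frac{\alpha'+1}{\alpha-1}. \tag{1}$$

The formula assumes that (i) the referees are independent, (ii) their priorities grow as a common power of time, and (iii) the prefactor of this power, the intrinsic priority, is uniformly distributed. It uses only two exponents, so one may hope to remove assumption (iii) by using the whole distribution. Related problems give some ground for this hope. In duration models an unknown random prefactor of finite mean often leaves the other parameters identifiable [4], though estimation may be slow [5]. In first-price auctions the distribution of the number of bidders can be recovered from winning bids [6].

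We will see that the matter depends on whether the map

$$\psi\mapsto\psi_r,\qquad \psi_r(z)=\psi(z^r)^{1/r}, \tag{2}$$

preserves Bernstein functions, that is, nonnegative functions with a completely monotone derivative [7]. This map is connected with the work of Berg, Boyadzhiev, and deLaubenfels on holomorphic semigroups [8]. Gomilko and Tomilov [9, Appendix] proved that it preserves Bernstein functions for $r\le1/2$. They also covered all $r<1$ when $\psi$ is *special*, meaning that $s/\psi(s)$ is Bernstein too. They stated the general case as an open question, and we know of no later progress on it.

We keep assumptions (i) and (ii), allow any priority distribution with finite mean, and study the deterministic model with long deadlines. We obtain four results.

1. The map (2) preserves Bernstein functions for $r\le4/5$. Hence $n$ referees can always be imitated by $m\le 4n/5$ referees.
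2. A panel of $n$ referees with uniform priorities can be imitated by every smaller number and by no larger number.
3. The map (2) does not preserve Bernstein functions for $49/50\le r<1$.
4. To distinguish the uniform panel from all panels of $m<n$ referees with priorities at most $R$ times their mean, of order $R^{m+2m/n}$ observations are necessary and sufficient for large $R$.

Section II defines the model and treats arbitrary, uniform, and identical priorities in turn. Section III deals with finite datasets, and Section IV collects the conclusions.

## II. Model

At each step $t$ a referee compares the priority of the report,

$$x(t)=\min\{1,\;x_0(t/d)^\beta\},\qquad\beta>0,$$

with a fresh uniform random number in $(0,1)$, and writes the report if $x(t)$ is the larger. This is the deterministic, unbounded case of Ref. [3]. We let $x_0>0$ have any distribution with $\langle x_0\rangle<\infty$. Equivalently, the referees have personal deadlines $d\,x_0^{-1/\beta}$ with an unknown spread.

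We measure time in units of $T$ steps, where $T^{\beta+1}=(\beta+1)d^\beta$, and let $d\to\infty$. Then

$$\prod_{t\le\tau T}[1-x(t)]\to e^{-x_0\tau^{\beta+1}}.$$

The slowest of $n$ independent referees therefore has the distribution function

$$F(\tau)=\psi(\tau^{\beta+1})^n,\qquad \psi(s)=1-\langle e^{-sx_0}\rangle. \tag{3}$$

All our statements about referees concern Eq. (3). A *panel* consists of $n$, $\beta$, and the distribution of $x_0$. We call $m$ *compatible* with a panel if some panel of $m$ referees has the same $F$. For $x_0$ uniform on $(0,1)$ we have $F\sim2^{-n}\tau^{n(\beta+1)}$ at small times and $1-F\sim n\tau^{-\beta-1}$ at large times, in agreement with Eq. (1).

A function $f$ on $(0,\infty)$ is completely monotone (CM) if $(-1)^jf^{(j)}\ge0$ for all $j\geq 0$. We use the following standard facts [7].

- The CM functions are exactly the Laplace transforms of positive measures on $[0,\infty)$. They include $s^{-a}$ for $a\ge0$, and are closed under sums, products, and $f\mapsto-f'$.
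- If $\psi>0$ is Bernstein, then $\psi/s$ is CM, $\psi^c$ is Bernstein for $0<c\le1$, and $f\circ\psi$ is CM for every CM function $f$.
- If $f>0$ and $-(\ln f)'$ is CM, then $f$ is CM.

In particular, the functions $\psi$ in Eq. (3) are exactly the Bernstein functions with $\psi(0)=0$, $\psi(\infty)=1$, and $\psi'(0)<\infty$.

Suppose that $(n,\beta,\psi)$ and $(m,\tilde\beta,\tilde\psi)$ give the same $F$, and put $r=m/n$. Since $F\sim\langle x_0\rangle^n\tau^{n(\beta+1)}$ as $\tau\to0$, we must have $\tilde\beta+1=(\beta+1)/r$. Setting $z=\tau^{\tilde\beta+1}$ then gives $\tilde\psi=\psi_r$. Conversely, $\psi_r$ inherits the three boundary conditions from $\psi$. Thus

$$m<n\text{ is compatible}\iff\psi_{m/n}\text{ is Bernstein}. \tag{4}$$

If $\langle x_0^2\rangle<\infty$, we have the expansion

$$\psi_r(z)=\langle x_0\rangle^{1/r}z\left[1-\frac{\langle x_0^2\rangle}{2r\langle x_0\rangle}z^r+o(z^r)\right]. \tag{5}$$

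On the other hand, monotone convergence gives $[\tilde\psi'(0)z-\tilde\psi(z)]/z^2\to\langle\tilde x_0^2\rangle/2\in(0,\infty]$ as $z\to0$. Comparing the two, we see that *a panel with finite variance has no compatible $m>n$, and any smaller panel imitating it has infinite variance.*

### A. Arbitrary priorities

Let $\psi$ be any nonzero Bernstein function. From now on we write

$$g=\psi_r,\qquad c=\frac1r-1,\qquad s=z^r,$$

so that $d/dz=rs^{-c}\,d/ds$. Define $Y_j(s)$ by

$$(-1)^{j-1}g^{(j)}(z)=r^{j-1}s^{1-jc}\,Y_j(s). \tag{6}$$

Differentiation gives

$$Y_1=\frac{\psi^c\psi'}{s},\qquad Y_{j+1}=-Y_j'-(1-jc)\frac{Y_j}{s}. \tag{7}$$

It suffices to find $j$ with $jc\ge1$ such that $Y_1,\dots,Y_j$ are CM. The first $j$ derivatives of $g$ then have the required signs. Moreover, the right side of Eq. (6) is CM in $s$, and hence in $z$, which gives the signs of all higher derivatives. We carry this out for $1/4\le c\le1$.

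Put $\phi=\psi^c$ and

$$p_j=(-1)^{j-1}\psi^{(j)},\qquad q_j=(-1)^{j-1}\phi^{(j)},\qquad k_j=(-1)^j(\psi/s)^{(j)},$$

$$H=\phi/s,\qquad D=c\,k_1\psi^{c-1}.$$

All these functions are CM. Since $k_1=(\psi-s\psi')/s^2$, we have

$$\frac{q_1}{s}=\frac{cH}{s}-D,\qquad -H'=\frac{(1-c)H}{s}+D,\qquad Dp_1=k_1q_1. \tag{8}$$

Differentiating $\psi=s\cdot(\psi/s)$ repeatedly, and $q_1=cH-sD$ once, we also obtain

$$\frac{(j+1)k_j}{s}=\frac{p_{j+1}}{s}+k_{j+1},\qquad
\frac{q_2}{s}=\frac{c(1-c)H}{s^2}+\frac{(1+c)D}{s}+D'. \tag{9}$$

These identities let us absorb the negative term in Eq. (7). First, Eq. (8) gives

$$Y_2=k_1q_1+Hp_2, \tag{10}$$

which is CM. This settles $1/2\le c\le 1$.

Next,

$$Y_3=k_2q_1+k_1q_2-(1-2c)\frac{k_1q_1}{s}+Hp_3+p_2\left(D+\frac{cH}{s}\right).$$

By Eqs. (8) and (9), $2k_1q_1/s=k_2q_1+p_2(cH/s-D)$. With $A=c+\frac12$ and $B=\frac32-c$, we get

$$Y_3=Ak_2q_1+k_1q_2+Hp_3+BDp_2+cA\,\frac{Hp_2}{s}. \tag{11}$$

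This is CM, which settles $1/3\le c\le1/2$.

Finally, let $1/4\le c\le1/3$ and $b=1-3c\in[0,\frac14]$. Then $Y_4=\mathcal TY_3$, where $\mathcal Tf=-f'-bf/s$. Using Eqs. (8) and (9) on the five terms of Eq. (11), we find

$$\begin{aligned}
\mathcal T(k_2q_1)&=(1-\tfrac b3)k_3q_1+k_2q_2+\tfrac b3\,p_3(D-cH/s),\\
\mathcal T(k_1q_2)&=(1-\tfrac b2)k_2q_2+k_1q_3-\tfrac b2\,p_2q_2/s,\\
\mathcal T(Hp_3)&=Hp_4+p_3(D+2cH/s),\\
\mathcal T(Dp_2)&=Dp_3+p_2(-D'-bD/s),\\
\mathcal T(Hp_2/s)&=Hp_3/s+p_2(D/s+2AH/s^2).
\end{aligned}$$

Their weighted sum is

$$\begin{aligned}
Y_4={}&A(1-\tfrac b3)k_3q_1+(A+1-\tfrac b2)k_2q_2+k_1q_3+Hp_4\\
&+p_3\left[(1+B+\tfrac{Ab}3)D+c(2+A-\tfrac{Ab}3)\frac Hs\right]+p_2Z,
\end{aligned}$$

where

$$Z=-\frac b2\frac{q_2}{s}+B\left(-D'-\frac{bD}{s}\right)+cA\left(\frac Ds+\frac{2AH}{s^2}\right).$$

Only $Z$ needs attention. We insert $q_2/s$ from Eq. (9), and replace $D/s$ by $(cH-q_1)/s^2$ in the terms proportional to $b$. This gives

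$$Z=(B+\tfrac b2)(-D')+cA\frac Ds+b(2-\tfrac c2)\frac{q_1}{s^2}+c\left[2A^2-b(\tfrac52-c)\right]\frac H{s^2}.$$

The last bracket is at least $\frac98-\frac9{16}>0$, so $Z$ and $Y_4$ are CM.

We have covered $1/2\le r\le4/5$. Every smaller positive $r$ is a product of numbers in this interval, and $(\psi_r)_{r'}=\psi_{rr'}$. This proves our first result.

**Theorem 1.** *If $\psi$ is Bernstein and $0<r\le4/5$, then $\psi_r$ is Bernstein. Hence every positive integer $m\le4n/5$ is compatible with every panel of $n$ referees. For $n\le5$ this includes all $m<n$.*

### B. Uniform priorities

For the uniform priorities of Ref. [3],

$$\psi(s)=1-\frac{1-e^{-s}}s,\qquad\psi'=1-\psi-\frac\psi s. \tag{12}$$

We show that here the restriction $r\le 4/5$ can be removed. By Theorem 1 we may assume $0<c\le1/4$. Since $g'>0$, it is enough to show that $-g''$ is CM as a function of $s$. With $K=\psi'/\psi$ and $\sigma=c/4\le1/16$, Eqs. (6) and (10) give

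$$-g''=r\left(\frac{\psi}{s^{7/4}}\right)^c\cdot s^{-\sigma}\left[-\psi''+c\,\psi'\left(\frac1s-K\right)\right]. \tag{13}$$

We prove that both factors are CM.

Let $u$ be the renewal density of the uniform distribution, that is, the sum of its convolution powers of order one and higher. Its Laplace transform is $1/\psi-1$. The renewal equation gives $u(y)=e^y$ on $(0,1)$ and $u(y)=\int_0^1u(y-v)\,dv$ for $y>1$. Hence $u$ is continuous on $(1,\infty)$, and

$$u(y)=e^{y-1}(e-y)\le e^{e-2}<2.051\qquad(1<y\le2).$$

Since $\psi/s$ is the transform of $(1-v)_+$, the identity $(\psi/s)(1/\psi)=1/s$ gives $\int_0^1(1-v)u(y-v)\,dv=1$ for $y>1$. Subtracting this from the renewal equation, we get

$$u(y)-2=\int_0^1v\,[u(y-v)-2]\,dv\qquad(y>1).$$

The strict inequality $u(y)-2<0.051\,e^{2-y}$ holds on $(1,2]$. Because $\int_0^1ve^v\,dv=1$, there cannot be a first point beyond $2$ at which it fails. Therefore, for $y>1$,

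$$u(y)-2\le0.051\min\{1,e^{2-y}\}\le0.051\left(\frac{5/4}{y-3/4}\right)^{1+\sigma}. \tag{14}$$

The last step uses $(1+\sigma)\ln(1+4t/5)\le t$ for $t\ge0$. In particular, $u\le e<11/4$ everywhere.

By Eq. (12), $K=1/\psi-1-1/s$ is the transform of $u-1$. The negative logarithmic derivative of $(\psi/s^{7/4})^c$ is thus the transform of $c(11/4-u)\ge0$. So the first factor in Eq. (13) is CM.

For the second factor, Eq. (12) gives $\psi'(1/s-K)=2\psi'/s+\psi'-K$. This is the transform of

$$w(y)=\begin{cases}1+y+y^2-e^y,&0<y<1,\\ 2-u(y),&y>1.\end{cases}$$

The second factor is therefore the transform of $J/\Gamma(\sigma)$, where

$$J(y)=\int_0^y(y-v)^{\sigma-1}\left[v^2\mathbf 1_{v<1}+c\,w(v)\right]dv.$$

Since $w\ge0$ on $(0,1)$, we have $J(y)\ge0$ for $y\le1$. For $y>1$, Jensen's inequality for the density $3v^2$ gives

$$\int_0^1(y-v)^{\sigma-1}v^2\,dv\ge\tfrac13(y-\tfrac34)^{\sigma-1}.$$

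The substitution $t=(y-v)/(v-\frac34)$ gives

$$\int_1^y\frac{(y-v)^{\sigma-1}}{(v-\frac34)^{1+\sigma}}\,dv=\frac{4^\sigma(y-1)^\sigma}{\sigma(y-\frac34)}\le\frac{4^\sigma}\sigma(y-\tfrac34)^{\sigma-1}.$$

Combining these bounds with Eq. (14) and $c/\sigma=4$, we obtain

$$J(y)\ge(y-\tfrac34)^{\sigma-1}\left[\tfrac13-0.255\cdot5^\sigma\right]>0,$$

because $5^{1/16}<1.11$. Hence $g$ is Bernstein. Larger panels were excluded after Eq. (5), so we have the complete answer in this case.

**Theorem 2.** *For the function (12), $\psi_r$ is Bernstein for all $0<r\le1$. The numbers compatible with a panel of $n$ referees with uniform priorities are exactly $1,\dots,n$.*

The function (12) is not special. If $s/\psi$ were Bernstein, $u$ would be nonincreasing, whereas $u(y)=e^y$ on $(0,1)$. Theorem 2 is therefore outside the scope of Ref. [9].

### C. Identical priorities

Now let every referee have $x_0=1$, so that $\psi(s)=1-e^{-s}$. Put $\delta=1-r$ and assume $0<\delta\le1/50$. Since $0<c<1$, the binomial series gives

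$$\frac{1-g(z)}{1+c}=e^{-z^r}-\frac c2e^{-2z^r}-\sum_{k\ge3}a_ke^{-kz^r},$$

with positive, summable coefficients $a_k$. Suppose that $g$ is Bernstein. Then $1-g$ is CM, and so is $e^{-z^r}-\frac c2e^{-2z^r}$.

Let $S$ be the positive stable variable with $\langle e^{-zS}\rangle=e^{-z^r}$, and write the density of $S^{-r}$ as $Q(y)/y$. By scaling, $e^{-kz^r}$ is the transform of the continuous density $(r/t)Q(kt^{-r})$. Our supposition therefore implies

$$Q(2y)\le\frac2c\,Q(y)\qquad\text{for all }y>0. \tag{15}$$

We show that the peak of $Q$ is too high for this to hold.

In our notation, Pollard's series for the stable density [10] reads

$$Q(y)=\frac1\pi\sum_{k\ge1}\frac{\Gamma(rk)}{\Gamma(k)}\sin(\pi\delta k)\,y^k.$$

We have $\Gamma(r)\le1/r$, $\Gamma(rk)\le\Gamma(k)$ for $k\ge2$, and $|\sin\pi\delta k|\le\pi\delta k$. Since $\delta/r=c$, it follows that $Q(y)\le cy/(1-y)^2$ for $y<1$.

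Let $y_0=r^{-r}\delta^{-\delta}$. This increases with $\delta$ on $(0,1/2)$, so $y_0<1.104$ in our range. Equation (15) at $y=y_0/2$ then requires

$$Q(y_0)\le\frac{2\times0.552}{0.448^2}<5.51. \tag{16}$$

For a lower bound we use Kanter's representation [11],

$$\Pr(S^{-r}>y)=\frac1\pi\int_0^\pi e^{-a(\theta)y^{1/\delta}}d\theta,\qquad
a(\theta)^\delta=\frac{(\sin r\theta)^r(\sin\delta\theta)^\delta}{\sin\theta}.$$

Since $a(0)y_0^{1/\delta}=1$, differentiation gives

$$Q(y_0)=\frac1{\pi\delta}\int_0^\pi\exp\left(W-e^W\right)d\theta,\qquad W(\theta)=\ln\frac{a(\theta)}{a(0)}.$$

The product formula for the sine shows that $\ln(\theta/\sin\theta)=\sum_{j\ge1}\ell_j\theta^{2j}$ with all $\ell_j>0$. Hence

$$W(\theta)=\sum_{j\ge1}\ell_j\theta^{2j}\,\frac{1-r^{2j+1}-\delta^{2j+1}}\delta.$$

The fraction lies between $0$ and $2j+1$. Thus $W$ is increasing and

$$0\le W(\theta)\le\ln\frac\theta{\sin\theta}+1-\theta\cot\theta.$$

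In particular, $W(1)<0.54$ and $W(5/4)<0.87$. The function $\exp(W-e^W)$ decreases for $W\ge0$, and it exceeds $0.308$ at $W=0.54$ and $0.219$ at $W=0.87$. Therefore

$$Q(y_0)\ge\frac{50}\pi\left(0.308+\frac{0.219}4\right)>5.7,$$

which contradicts Eq. (16).

**Theorem 3.** *For $49/50\le r<1$, the function $(1-e^{-z^r})^{1/r}$ is not Bernstein, although $1-e^{-s}$ is.*

This answers the question of Ref. [9] in the negative. It also shows that the compatible numbers can have gaps. A panel of $n\ge50$ identical referees can be imitated by any $m\le4n/5$ referees, but not by $n-1$.

## III. Limits of the Empirical Analysis

### A. Required size of the dataset

The smaller panels in Theorem 2 have priorities of infinite variance, so one could exclude them by assuming bounded priorities. We now find how much data is needed to make use of that assumption.

Let $\mathcal P(m,R)$ be the set of panels of $m$ referees, with any exponent, whose priorities satisfy $x_0\le R\langle x_0\rangle$. Up to a change of $d$, these are the priority distributions on $(0,1]$ with mean at least $1/R$. Fix a uniform panel with exponent $\beta$ and $n>m$ referees. Let $N(R)$ be the least number of independent processing times with which a test can distinguish it from all of $\mathcal P(m,R)$, with both error probabilities at most $1/4$.

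We use the variable $z=\tau^{(\beta+1)/r}$, in which the uniform panel has the distribution function $g(z)^m$. Below, $R$ is large and constants depend only on $m$ and $n$.

For the lower bound we use the standard two-point method [12]. By Theorem 2, $g(z)=1-\langle e^{-z\xi}\rangle$ for a positive random variable $\xi$. Put $L=R\langle\min(\xi,1)\rangle$, and let $g_L$ be the corresponding function for $\min(\xi,L)$. The truncated panel belongs to $\mathcal P(m,R)$.

Since $g'=(\psi/s)^c\psi'$ is smooth in $s$ at $s=0$,

$$\epsilon:=\langle\xi\mathbf 1_{\xi>L}\rangle\le\frac{g'(0)-g'(1/L)}{1-e^{-1}}=O(R^{-r}).$$

Directly from the definitions,

$$|g-g_L|\le\epsilon ze^{-Lz},\qquad|g'-g_L'|\le\epsilon e^{-Lz}.$$

Concavity gives $g\ge zg'$, and $g'=\langle\xi e^{-z\xi}\rangle\ge C^{-1}e^{-Cz}$ for some constant $C$. The ratio of the two processing time densities is therefore

$$\left(\frac{g_L}g\right)^{m-1}\frac{g_L'}{g'}=1+O\left(R^{-r}e^{-Lz/2}\right),$$

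uniformly in $z$. As $(g^m)'=O(z^{m-1})$, their chi-square divergence satisfies

$$\chi^2=O\left(R^{-2r}\int_0^\infty z^{m-1}e^{-Lz}dz\right)=O(R^{-m-2r}).$$

For $N$ observations, the total variation distance is at most $\frac12[(1+\chi^2)^N-1]^{1/2}$. A successful test needs this distance to be at least $1/2$. Hence $N(R)\ge(\ln2)/\chi^2$, which is at least a constant times $R^{m+2r}$.

For the upper bound we examine the four points $z_j=2^{-j}\eta/R$, $j=0,\dots,3$, where $\eta$ is a small constant. We take $R$ so large that $z_0^r\le\eta$. The implied constants in the $O(\eta)$ terms below do not depend on $\eta$.

Any member of $\mathcal P(m,R)$ has a distribution function $\tilde\psi(\lambda z^\kappa)^m$ with $\lambda,\kappa>0$, where we normalize the priority so that $\langle\tilde x_0\rangle=1$ and $\tilde x_0\le R$. For $v\le1/R$, Taylor's formula gives

$$\tilde\psi(v)\ge\frac v2,\qquad\ln\tilde\psi(v)=\ln v-\mu v\,[1+O(Rv)], \tag{17}$$

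where $\mu=\langle\tilde x_0^2\rangle/2\le R/2$. For the uniform panel,

$$\ln g(z)=\ln z-\frac{\ln2}r-\frac{z^r}{3r}+O(z^{2r}). \tag{18}$$

Put $v_j=\lambda z_j^\kappa$, and suppose that

$$|\ln\tilde\psi(v_j)-\ln g(z_j)|\le\eta z_0^r\qquad(j=0,\dots,3). \tag{19}$$

Since $g(z)\le z/2$, we get $\tilde\psi(v_0)\le\eta/R$, and so $v_0\le2\eta/R$. Comparing Eqs. (17) and (18) at $j=0,1$ then gives $\kappa=1+O(\eta)$.

Now take second differences in $j$, which cancel the logarithmic and constant terms. For $j=0,1$, Eqs. (17)–(19) yield

$$\frac{\mu v_j}4\,[1+O(\eta)]=\frac{(1-2^{-r})^2}{3r}\,z_j^r\,[1+O(\eta)].$$

Dividing the two equations gives $2^{-1}=2^{-r}[1+O(\eta)]$. Since $r<1$, this is false once $\eta$ is fixed small enough.

Thus every member of $\mathcal P(m,R)$ violates Eq. (19). At one of the four points, its distribution function differs from $g(z_j)^m$ by a relative amount of at least $\eta'R^{-r}$, for a constant $\eta'>0$. We reject the uniform panel if the empirical distribution function deviates by half this amount at any of the four points. The values $g(z_j)^m$ are of order $R^{-m}$, so Chebyshev's inequality bounds both error probabilities by $O(R^{m+2r}/N)$. The two bounds match.

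**Theorem 4.** *Fix integers $1\le m<n$ and a panel of $n$ referees with uniform priorities. There are constants $C_1,C_2>0$, depending only on $m$ and $n$, such that for all sufficiently large $R$,*

$$C_1R^{m+2m/n}\le N(R)\le C_2R^{m+2m/n}.$$

### B. Processing times in Physical Review journals

Applying Eq. (1) to Physical Review, Ref. [3] found effective numbers of about $2.5$ referees for 2000–2004 and $1.2$ for 2005–2009. Equation (3) makes sense for noninteger $n$, and the proof of Theorem 2 involves only the ratio $m/n$. Within this model, the uniform curve for $n=2.5$ is therefore also an exact curve for every smaller effective number. If the exponent and the priority distribution may change between periods, a fall in the estimate does not imply a fall in the number of referees.

With bounded priorities, separating two referees from one takes of order $R^2$ papers, and separating three from two takes of order $R^{10/3}$. We have not evaluated the constants, so we make no claim about the values of $R$ for which that dataset is large enough.

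## IV. Conclusion

We have examined whether referees can be counted without knowing how their priorities are distributed, in the deterministic model with long deadlines. If only a finite mean is assumed, they cannot. For data generated by uniform priorities, Eq. (1) returns the largest compatible number, and the whole distribution excludes no smaller one. Assuming finite variance makes the number unique. Under a bound $R$ on the ratio of maximal to mean priority, the cost of excluding a smaller panel grows as $R^{m+2m/n}$.

The analysis also shows that the map $\psi\mapsto\psi(z^r)^{1/r}$ preserves Bernstein functions for $r\le4/5$ and fails to do so for $49/50\le r<1$. For general $\psi$ we have not decided the range $4/5<r<49/50$. We have also not treated the stochastic version of the model, in which a task is occasionally chosen regardless of its priority.
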